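# Distributed Nonlinear Placement on Directed Networks With Cycles: A Sharp Right-Angle Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies placement games with moving leaders on a fixed directed graph in which every player has a path to a leader. Each player minimizes a sum of convex functions of the lengths of its links, and the links may form cycles with nonreciprocal weights. A player whose link Hessians have condition number at most $\kappa$ is assigned the angle $\arcsin((\kappa-1)/(\kappa+1))$, which equals $\arcsin(|p-2|/p)$ for the cost $z^p$. If the sum $\Theta$ of the angles is less than $\pi/2$, the Nash equilibrium is unique and moves at most $\sec\Theta$ times as fast as the leaders, whatever the graph, weights and dimension. Both constants are exact, already for power costs in the plane with one additional quadratic player. For twice continuously differentiable link costs and leaders at bounded mutual distances, a memoryless controller that sends one vector backward along each link tracks the equilibrium with vanishing error at any speed above this limit. In the worst case, no controller succeeds below it. Gradient play, by contrast, can be unstable for arbitrarily small $\Theta$. The upper bound is obtained by reducing a network flow problem to Polyanskii's cap covering theorem.**

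***Index Terms*—Directed graph, distributed algorithm, matrix-weighted Laplacian, Nash equilibrium (NE) seeking, nonlinear placement, singular angle.**

## I. Introduction

In a placement problem, free points are positioned relative to given ones so as to minimize a sum of terms $h(\text{link length})$, where $h$ is increasing and convex [1, Sec. 8.7]. Huang, Yang, Meng, Chen and Ren [2] let the given points move and treated the free points as centers of clusters of agents. They turned the problem into a time-varying game and designed a distributed algorithm that tracks its NE. Their analysis uses two restrictions. The cost is $h(z)=z^2$, and each cluster reacts only to the leaders and to clusters of smaller index. More general costs are among the open questions that they list.

Once both restrictions are removed, the game has in general neither a potential nor a triangular structure. It is then unclear whether there is a single equilibrium to track and how fast it can move. Tracking results for time-varying games, such as [3], typically assume strong monotonicity, which may fail here. Uniqueness and sensitivity results for network games [4] impose spectral conditions on the weights.

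Linearizing the game gives a directed matrix-weighted Laplacian [5]. Recent criteria for such Laplacians require in-degree dominance [6] or bound the asymmetry of the coupling [7]. The closest weight-independent result known to us is the small angle theorem of Chen *et al.* [8]. It gives stability of a single feedback loop when the singular angles of its elements sum to less than $\pi$. It does not cover a network of interlocking loops.

This article shows that one number, the total angle $\Theta$ of the players, determines the worst case over all networks. The contributions are as follows.

1) If $\Theta<\pi/2$, the NE is unique and is a $\sec\Theta$-Lipschitz function of the leaders' positions (Theorem 1). It suffices to impose the condition on each strongly connected component, at the price of a product of secants. Thus the hierarchical model of [2] is covered for every power $z^p$, $p>1$.
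2) For $C^2$ link costs and leaders of speed at most $v$ at bounded mutual distances, a distributed controller tracks the NE at any speed above $v\sec\Theta$ (Theorem 2). It needs no observers and no velocity measurements. For powers $p\ge2$, the error vanishes in finite time.
3) For every list of exponents, with one quadratic player added, the constants $\pi/2$ and $\sec\Theta$ cannot be improved (Theorem 3). For $h(z)=z^4$ alone, every game with three players has a unique NE, and some game with five does not.
4) The criterion is not a monotonicity condition in disguise. For arbitrarily small $\Theta$, there are games in which gradient play is unstable (Proposition 2).

The angle of a matrix is a classical notion, whose history is given in [8], and the covering theorem is due to Polyanskii [9]. The new step is the observation that flow conservation in a network makes a certain family of spherical caps nonseparable.

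Sections II and III give the preliminaries and the problem. Section IV proves the three theorems. Section V contains examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

Positions lie in $\mathbb R^m$, $m\ge2$, with Euclidean norm $\|\cdot\|$. For a stacked vector $x=\mathrm{col}(x_i)$, let $\|x\|_\infty=\max_i\|x_i\|$. For a unit vector $c$ and $\theta\in[0,\pi/2)$, define the cone
$$K(c,\theta)=\{f:\langle f,c\rangle\ge\|f\|\cos\theta\}.$$
Its intersection with the unit sphere is the *cap* with center $c$ and radius $\theta$.

Let $\kappa\ge1$ and $\sin\theta=(\kappa-1)/(\kappa+1)$. We write $\mathcal W(\theta)$ for the set of symmetric positive semidefinite matrices with $\lambda_{\max}\le\kappa\lambda_{\min}$. This set is a closed convex cone, and its nonzero members are positive definite.

### B. Graph Theory

The nodes are a finite set $\mathcal P$ of players and a finite set $\mathcal R$ of leaders. A *link* $(i,j)$ goes from a player $i$ to a node $j\ne i$ on which the cost of $i$ depends. Let $\mathcal N_i$ be the set of such $j$. A *component* is a strongly connected component of the graph on $\mathcal P$. A *chain* is a sequence of distinct components with a link from each one to the next.

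Each player has an angle $\theta_i\in[0,\pi/2)$, and $\Theta(S)=\sum_{i\in S}\theta_i$. When $\Theta(C)<\pi/2$ for every component $C$, define
$$\Lambda=\max_{\text{chains }(C_1,\dots,C_l)}\ \prod_{k=1}^l\sec\Theta(C_k).\tag{1}$$
If $\Theta(\mathcal P)<\pi/2$, then $\Lambda\le\sec\Theta(\mathcal P)$, because $\cos a\cos b\ge\cos(a+b)$ for acute $a,b$.

### C. Angles and Caps

*Lemma 1 (Kantorovich):* If $W\in\mathcal W(\theta)$ and $\xi\neq0$, then $W\xi\in K(\xi/\|\xi\|,\theta)$.

*Proof:* Let $W\ne0$ and $\mu=(\lambda_{\max}+\lambda_{\min})/2$. Then $\|W\xi/\mu-\xi\|\le\|\xi\|\sin\theta$. The ball of this radius around $\xi$ lies in the cone. ■

A finite family of caps is *nonseparable* if no hyperplane through the origin misses all of them and has caps on both sides.

*Lemma 2 ([9, Th. 2]):* If the radii of a nonseparable family of caps have sum $\Theta<\pi/2$, then the family is contained in one cap of radius $\Theta$.

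Radii equal to zero are allowed, as one sees by enlarging them slightly and taking a limit.

## III. Distributed Nonlinear Placement Problem

Player $i$ has position $x_i$, dynamics
$$\dot x_i=\tau_i+d_i(t),\qquad\|d_i(t)\|\le\bar d,\tag{2}$$
and cost
$$J_i(x,q)=\sum_{j\in\mathcal N_i}h_{ij}(\|x_i-x_j\|).\tag{3}$$
Here $\tau_i$ is the control, $d_i$ is an unknown measurable disturbance, and $x_r=q_r(t)$ for each leader $r$. No relation between $h_{ij}$ and $h_{ji}$ is assumed.

*Distributed Nonlinear Placement Problem:* Decide when game (3) has a unique NE $x^*(q)$. In that case, find bounded controls that use only neighbors' information and achieve $x(t)-x^*(q(t))\to0$.

*Assumption 1:* Every player has a directed path to a leader.

*Assumption 2:* Each $h_{ij}$ belongs to $C^1[0,\infty)\cap C^2(0,\infty)$. There are constants $\kappa_i\ge1$ such that, for $z>0$,
$$h_{ij}'(z)>0,\qquad\kappa_i^{-1}\le\frac{z\,h_{ij}''(z)}{h_{ij}'(z)}\le\kappa_i.$$

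The *angle of player $i$* is $\theta_i=\arcsin((\kappa_i-1)/(\kappa_i+1))$. We say that player $i$ *has exponent* $p_i>1$ if $h_{ij}(z)=w_{ij}z^{p_i}$ with arbitrary weights $w_{ij}>0$. For such a player we take
$$\kappa_i=\max\Big\{p_i-1,\frac1{p_i-1}\Big\},\qquad\theta_i=\arcsin\frac{|p_i-2|}{p_i}.\tag{4}$$
In particular, quadratic players have angle zero.

*Remark 1:* The multicluster problem of [2] is a special case. Let each agent subtract from its position its prescribed offset from the cluster center, which we assume it knows. One agent per cluster carries the links of that cluster. The others have quadratic links along a spanning tree directed toward this agent. At an NE, every cluster has its prescribed shape and every center is optimally placed. The added quadratic players do not change $\Lambda$.

Let $g_{ij}(y)=h_{ij}(\|y\|)$. At $\|y\|=z>0$, the Hessian $\nabla^2g_{ij}$ has the eigenvalues $h_{ij}''(z)$ and $h_{ij}'(z)/z$. It is therefore a positive definite member of $\mathcal W(\theta_i)$.

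Integrating the inequality in Assumption 2 gives $h_{ij}'(z)=O(z^{1/\kappa_i})$ as $z\to0$ and $h_{ij}'(z)\to\infty$ as $z\to\infty$. Hence $g_{ij}$ is $C^1$ and strictly convex, and its Hessian is integrable along every nondegenerate segment. The NEs are the zeros of the pseudogradient $F=\mathrm{col}(F_i)$, where
$$F_i(x,q)=\sum_{j\in\mathcal N_i}\nabla g_{ij}(x_i-x_j).\tag{5}$$
Each term in (5) is a positive multiple of $x_i-x_j$.

*Lemma 3:* Let Assumptions 1 and 2 hold.

1) If $R>\|q\|_\infty$, then $F(\cdot,q)$ has Brouwer degree $1$ at $0$ on $\{\|x\|_\infty<R\}$. In particular, an NE exists.
2) If $q$ and $F(x,q)$ range over bounded sets, then so does $x$.

*Proof:* 1) Let $\|x\|_\infty=R$. Start at a player of norm $R$ and follow a path to a leader. This gives a player $i$ of norm $R$ with a link of nonzero length. For every node $j$ we have $\langle x_i-x_j,x_i\rangle\ge0$, with equality only if $x_j=x_i$. Thus $\langle F_i,x_i\rangle>0$, and the homotopy $(1-s)F+sx$ has no zero on the boundary.

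2) Take a sequence with $q$ bounded and $\|x\|_\infty\to\infty$. After passing to a subsequence, each difference $x_i-x_j$ either stays bounded or tends to infinity with a limiting direction $\omega_{ij}$. Some player $k$ and leader $r$ are of the second kind. Choose $e$ such that $\langle e,\omega_{kr}\rangle>0$ and $\langle e,\omega_{ij}\rangle\ne0$ for all these directions.

Along a further subsequence, a fixed node $i_0$ maximizes $\langle e,x_i\rangle$. This maximum tends to infinity. The set $S$ of nodes at bounded distance from $i_0$ therefore contains no leader. For $i\in S$ and $j\notin S$, we have $\omega_{ij}=\omega_{i_0j}$, and hence $\langle e,\omega_{ij}\rangle>0$.

By Assumption 1, some $i\in S$ has a link leaving $S$. In $\langle e,F_i\rangle$, the links inside $S$ contribute bounded terms and the other links contribute terms tending to $+\infty$. So $F$ is unbounded. ■

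## IV. Main Results

### A. An Inequality for Flows in Cones

A *flow* assigns a vector $f_{ij}\in\mathbb R^m$ to each link, and we put $f_{ij}=0$ for all other pairs. A set $T$ of players is *isolated* if $f_{ij}=0$ whenever exactly one of $i,j$ belongs to $T$.

*Lemma 4:* Let $S$ be a nonempty set of players with $\Theta(S)<\pi/2$, and let $c_i$, $i\in S$, be unit vectors. Consider a flow with $f_{ij}\in K(c_i,\theta_i)$ for $i\in S$ and $f_{ij}=0$ for $i\notin S$. Suppose that, for some $k\in S$ and $y\in\mathbb R^m$,
$$\sum_jf_{ij}-\sum_jf_{ji}=\begin{cases}y,&i=k,\\0,&i\in S\setminus\{k\}.\end{cases}\tag{6}$$
Then
$$\sum_{i\in S,\,j\notin S}\|f_{ij}\|\le\|y\|\sec\Theta(S).\tag{7}$$
Moreover, if $y=0$ and no nonempty proper subset of $S$ is isolated, then some vector $e$ satisfies $\langle e,c_i\rangle>0$ for all $i\in S$.

*Proof:* We use induction on $|S|$. Consider the caps with centers $c_i$ and radii $\theta_i$. If $y\neq0$, add the point $y/\|y\|$ as a cap of radius zero.

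Suppose first that this family is nonseparable. By Lemma 2, all cones $K(c_i,\theta_i)$ lie in one cone $K(e,\Theta(S))$. In particular, $\langle e,c_i\rangle>0$. Summing (6) over $S$ gives $\sum_{i\in S,j\notin S}f_{ij}=y$. Hence
$$\cos\Theta(S)\sum_{i\in S,\,j\notin S}\|f_{ij}\|\le\langle e,y\rangle\le\|y\|.$$

Suppose next that a hyperplane with normal $\nu$ separates the family. Choose the sign of $\nu$ so that $\langle\nu,y\rangle\ge0$; this inequality is strict if $y\ne0$. Let $T\neq\emptyset$ be the set of players whose caps lie on the negative side. Summing (6) over $T$ yields
$$\sum_{i\in T,\,j\notin T}\langle\nu,f_{ij}\rangle-\sum_{j\in S\setminus T,\,i\in T}\langle\nu,f_{ji}\rangle=\begin{cases}\langle\nu,y\rangle,&k\in T,\\0,&k\notin T.\end{cases}$$
Every nonzero vector $f_{ij}$ or $f_{ji}$ on the left contributes a strictly negative amount, whereas the right side is nonnegative. So all these vectors vanish, and $T$ is isolated.

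If $y\neq0$, the same identity shows that $k\notin T$. If $y=0$, some player's cap lies on the positive side, and we may take $k$ to be that player. In both cases $T$ is a nonempty proper isolated subset of $S$, which proves the last assertion. Deleting $T$ preserves (6) and the left side of (7), so the induction hypothesis applies. ■

Given matrices $W_{ij}\in\mathcal W(\theta_i)$ on the links, consider the linear equations
$$\sum_{j\in\mathcal N_i}W_{ij}(u_i-u_j)=0,\qquad i\in\mathcal P.\tag{8}$$
Let $L$ be their matrix with respect to the players' variables. For any $\xi=\mathrm{col}(\xi_i)_{i\in\mathcal P}$, define
$$f_{ij}=W_{ij}\xi_i,\qquad b_i=\sum_jf_{ij}-\sum_jf_{ji}.\tag{9}$$
Then $b=L^{\mathrm T}\xi$. For every $u$,
$$\sum_{i\in\mathcal P}\Big\langle\xi_i,\sum_{j\in\mathcal N_i}W_{ij}(u_i-u_j)\Big\rangle=\sum_{i\in\mathcal P}\langle b_i,u_i\rangle-\sum_{i\in\mathcal P,\,r\in\mathcal R}\langle f_{ir},u_r\rangle.\tag{10}$$

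*Proposition 1:* Let $\Theta(C)<\pi/2$ for every component $C$.

1) For every $\xi$,
$$\sum_{i\in\mathcal P,\,r\in\mathcal R}\|f_{ir}\|\le\Lambda\sum_{i\in\mathcal P}\|b_i\|.\tag{11}$$
2) If $b=0$, then $\{i\in C:\xi_i\ne0\}$ is isolated for every component $C$.
3) If Assumption 1 holds and all $W_{ij}$ are nonzero, then $L$ is nonsingular. Every solution of (8) then satisfies $\max_{i\in\mathcal P}\|u_i\|\le\Lambda\max_{r\in\mathcal R}\|u_r\|$.

*Proof:* We first show that every $S\subseteq\mathcal P$ with $\Theta(S)<\pi/2$ satisfies
$$\sum_{i\in S,\,j\notin S}\|f_{ij}\|\le\sec\Theta(S)\Big(\sum_{i\in S}\|b_i\|+\sum_{j\notin S,\,i\in S}\|f_{ji}\|\Big).\tag{12}$$
Link each player of $S$ to an auxiliary leader with the matrix $\varepsilon I$, $\varepsilon>0$. Consider the linear map $(\xi_i)_{i\in S}\mapsto(\beta_i)_{i\in S}$ given by
$$\beta_i=\varepsilon\xi_i+\sum_jW_{ij}\xi_i-\sum_{j\in S}W_{ji}\xi_j.$$
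By Lemma 1, the flow emitted by $S$ satisfies the cone condition of Lemma 4. If $\beta=0$, then (7) forces the auxiliary flows $\varepsilon\xi_i$ to vanish. The map is therefore invertible.

Thus $(\xi_i)_{i\in S}$ is the sum of the preimages of the individual blocks $\beta_k$. Apply (7) to each preimage and use the triangle inequality. The left side of (12) is then at most $\sec\Theta(S)\sum_k\|\beta_k\|$. Since $\beta_i=b_i+\varepsilon\xi_i+\sum_{j\notin S}f_{ji}$, letting $\varepsilon\to0$ proves (12).

1) Let $\Lambda_C$ be the maximum in (1) over the chains that start at $C$. Put $\Lambda_j=\Lambda_C$ for $j\in C$, and $\Lambda_j=1$ for a leader $j$. If a link leaves $C$ and ends at $j$, then $\Lambda_j\sec\Theta(C)\le\Lambda_C$. So (12) gives
$$\sum_{i\in C,\,j\notin C}\Lambda_j\|f_{ij}\|\le\Lambda_C\sum_{i\in C}\|b_i\|+\sum_{j\notin C,\,i\in C}\Lambda_i\|f_{ji}\|.$$
When we sum over $C$, the terms of links between components cancel, and (11) follows.

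2) Order the components so that all links between them point forward. By (12) and induction along this order, no nonzero flow leaves any component. Consequently, none enters the set $\{i\in C:\xi_i\ne0\}$. By (12) again, none leaves it.

3) Let $b=0$. Every link of a player with $\xi_i\ne0$ carries a nonzero flow. The sets in part 2 therefore have no outgoing links, and they are empty by Assumption 1. Hence $L$ is nonsingular.

Now let $u$ solve (8), and fix a player $k$. Choose $\xi$ with $b_k=u_k$ and all other $b_i=0$. Then (10) and (11) give $\|u_k\|^2\le\Lambda\|u_k\|\max_r\|u_r\|$. ■

### B. Uniqueness and Speed of the NE

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\Theta(C)<\pi/2$ for every component $C$. Then game (3) has a unique NE for every $q$, and
$$\|x^*(q)-x^*(q')\|_\infty\le\Lambda\|q-q'\|_\infty.\tag{13}$$
If each player $i$ has some exponent $p_i>1$, uniqueness holds under the weaker condition $\Theta(C)\le\pi/2$ for every $C$.

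*Proof:* Existence follows from Lemma 3. Let $x$ and $x'$ be NEs for $q$ and $q'$, and put $u_j=x_j-x_j'$ for every node $j$. For a link $(i,j)$, write $y=x_i-x_j$ and $y'=x_i'-x_j'$. If $y\ne y'$, define
$$W_{ij}=\int_0^1\nabla^2g_{ij}\big(y'+s(y-y')\big)\,ds.$$
Otherwise, let $W_{ij}=I$. This is a nonzero member of $\mathcal W(\theta_i)$, and
$$\nabla g_{ij}(y)-\nabla g_{ij}(y')=W_{ij}(u_i-u_j).$$
Subtracting the two equilibrium conditions gives (8). Part 3 of Proposition 1 now gives (13), and $q=q'$ gives uniqueness.

For the last assertion, consider a player with $p_i\neq2$. If $y$ and $y'$ are linearly dependent, the gradient difference is a positive multiple of $y-y'$. We may then replace $W_{ij}$ by a positive multiple of $I$.

If they are independent, $W_{ij}$ is a positive multiple of $I+(p_i-2)M$. Here $M$ is a weighted average of the projections onto the distinct lines spanned by the points of the segment. Thus $0\preceq M\prec I$, and the condition number of $W_{ij}$ is strictly less than $\kappa_i$.

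For the given pair of equilibria, every positive $\theta_i$ can therefore be decreased. Proposition 1 applies with the decreased angles. ■

### C. Distributed NE-Seeking Algorithm

*Assumption 3:* Each $g_{ij}$ belongs to $C^2(\mathbb R^m)$. The leaders' trajectories are $v$-Lipschitz, and their mutual distances are bounded.

The first condition holds for all exponents $p\ge2$. Consider the controller
$$\begin{aligned}f_{ij}&=\nabla^2g_{ij}(x_i-x_j)\,F_i,\\G_i&=\sum_{j\in\mathcal N_i}f_{ij}-\sum_{j:\,i\in\mathcal N_j}f_{ji},\\\tau_i&=-\alpha\,G_i/\|G_i\|.\end{aligned}\tag{14}$$
At $G_i=0$, the control may take any value of norm at most $\alpha$. The resulting differential inclusion has a bounded, convex-valued right side that is upper semicontinuous in the state. Its solutions therefore exist for all $t\ge0$ [10].

*Remark 2:* Player $i$ computes $F_i$ and $f_{ij}$ from its own costs and the relative positions of its neighbors. It sends $f_{ij}$ to player $j$. Thus messages travel against the direction in which positions are observed. No player needs another player's cost function.

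*Remark 3:* Controller (14) is a blockwise normalized descent on $V=\frac12\sum_i\|F_i\|^2$. Descent on the squared pseudogradient appears in [11] and [12], and normalized gradient flows appear in [13]. What is specific here is that $V$ has no spurious critical points, and that (11) identifies the speed required.

*Theorem 2:* Let Assumptions 1–3 hold, and let $\Theta(C)<\pi/2$ for every component $C$. If $\alpha>\Lambda v+\bar d$, then every solution of (2) and (14) satisfies $x(t)-x^*(q(t))\to0$. If, in addition, $h_{ij}(z)=w_{ij}z^{p_{ij}}$ with $p_{ij}\ge2$ for all links, then $x(t)=x^*(q(t))$ after a finite time.

*Proof:* The function $V(x,q)$ is $C^1$. The first two lines of (14) are (9) with $W_{ij}=\nabla^2g_{ij}(x_i-x_j)$, $\xi=F$ and $b=G$. By (10),
$$\nabla_{x_i}V=G_i,\qquad\nabla_{q_r}V=-\sum_if_{ir}.$$

First, we show that $G=0$ implies $F=0$. Suppose that $G=0$ and $F\ne0$. By part 2 of Proposition 1, some component contains a nonempty isolated set on which all $F_i\ne0$. Let $S$ be a minimal nonempty isolated subset of it. By the last assertion of Lemma 4, there is an $e$ with $\langle e,F_i\rangle>0$ for all $i\in S$.

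Choose $i\in S$ that minimizes $\langle e,x_i\rangle$. If $j\in\mathcal N_i$ and $x_j\ne x_i$, then $W_{ij}$ is positive definite and $f_{ij}\ne0$. Hence $j\in S$ and $\langle e,x_i-x_j\rangle\le0$. By (5), $\langle e,F_i\rangle\le0$, a contradiction.

Second, (11) gives, for almost every $t$,
$$\dot V\le-(\alpha-\bar d)\sum_i\|G_i\|+v\sum_{i,r}\|f_{ir}\|\le-\eta\sum_i\|G_i\|,\tag{15}$$
where $\eta=\alpha-\bar d-\Lambda v>0$.

The functions $V$ and $G$ depend only on relative positions, so we measure all positions from one of the leaders. By (15), Assumption 3 and part 2 of Lemma 3, the pair $(x,q)$ then stays in a compact set $\mathcal K$.

Suppose that $V$ decreases to a limit $V_\infty>0$. By the first step, $\sum_i\|G_i\|$ has a positive minimum on $\mathcal K\cap\{V\ge V_\infty\}$, which contradicts (15). So $V\to0$, and every limit point of $(x,q)$ satisfies $x=x^*(q)$. Since $x^*$ is continuous, the tracking error tends to zero.

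Finally, let the costs be powers. Then $V$ is definable in the real exponential field, which is o-minimal [14]. We use Kurdyka's inequality [15, Th. 1]. For a positive differentiable definable function $V$ on a bounded open set, it provides $c,\rho>0$ and a positive increasing $C^1$ function $\Psi$ such that
$$\Psi'(V)\|\nabla V\|\ge c\quad\text{whenever }0<V<\rho.$$
Apply it on the intersection of $\{V>0\}$ with an open ball containing $\mathcal K$. By (11), the full gradient satisfies $\|\nabla V\|\le(1+\Lambda)\sum_i\|G_i\|$. Hence (15) gives
$$\frac{d}{dt}\Psi(V)\le-\frac{c\eta}{1+\Lambda}\quad\text{while }0<V<\rho.$$
Since $\Psi>0$, the function $V$ reaches zero in finite time. By (15), it stays there. ■

### D. Sharpness

The examples below are planar. They are also examples in $\mathbb R^m$, since a planar zero of $F$ remains a zero there.

For $y=z\omega$ with $z>0$ and $\|\omega\|=1$,
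$$\nabla^2\big(w\|y\|^p\big)=wpz^{p-2}\big(I+(p-2)\omega\omega^{\mathrm T}\big).\tag{16}$$
Consider a positive definite $2\times2$ matrix whose condition number is the $\kappa_i$ in (4). By (16), it is the Hessian of a link of exponent $p_i$, provided that the link is parallel to a suitable line and has a suitable weight. The link may have any nonzero length. For $p_i=2$, every line is suitable.

*Lemma 5:* Suppose that the players have exponents, and consider a configuration whose links all have nonzero length. One can add at most one leader and one link per player so that the configuration becomes an NE. The exponents are preserved, and the change in the Jacobian $\partial F/\partial x$ can be made arbitrarily small.

*Proof:* If $F_i\ne0$, link player $i$ to a new leader at $x_i+DF_i/\|F_i\|$. Choose the weight so that the new term in (5) equals $-F_i$. By (16), the new Hessian has norm $\max\{1,p_i-1\}\|F_i\|/D$. Let $D\to\infty$. ■

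*Theorem 3:* Let $n\ge1$ and $p_0,\dots,p_n>1$. Put $\Theta=\theta_1+\dots+\theta_n$, with $\theta_i$ given by (4). Consider the games that satisfy Assumption 1 and have players $0,\dots,n$ with these exponents.

1) Let $\Gamma<\sec\Theta$ if $\Theta<\pi/2$, and let $\Gamma$ be arbitrary otherwise. In one of these games, there is a $C^1$ branch of NEs along which the leaders have constant velocities of norm at most $1$ and player $1$ has speed greater than $\Gamma$.
2) If $\Theta>\pi/2$, one of these games has more than one NE.
3) Let $\Theta<\pi/2$, $p_0=2$ and $0\le\alpha<v\sec\Theta$. There are such a game and a smooth periodic motion of the leaders, with speeds at most $v$, for which every $\alpha$-Lipschitz trajectory $x_1$ satisfies
$$\limsup_{t\to\infty}\|x_1(t)-x_1^*(q(t))\|>0.$$

*Proof:* We first prescribe the link Hessians and then realize them by positions.

*Step 1 (matrices).* Choose $\varphi_i\in[0,\theta_i]$ for $1\le i\le n$, and put $\Phi=\sum_i\varphi_i$. Let $\sigma_i\ge1$ solve $\sigma_i+\sigma_i^{-1}=2\cos\varphi_i/\cos\theta_i$. Note that $\sigma_i>1$ if $\varphi_i<\theta_i$. Define
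$$S_i=\begin{pmatrix}\sigma_i\cos\varphi_i&\sigma_i\sin\varphi_i\\\sigma_i\sin\varphi_i&\dfrac{1+\sigma_i^2\sin^2\varphi_i}{\sigma_i\cos\varphi_i}\end{pmatrix}.$$
This matrix has determinant $1$ and trace $2\sec\theta_i=\kappa_i^{1/2}+\kappa_i^{-1/2}$. So it is positive definite with condition number $\kappa_i$.

Let $S_i(\psi)$ be its conjugate by the rotation through $\psi$. This matrix maps the unit vector of argument $\psi$ to $\sigma_i$ times the unit vector of argument $\psi+\varphi_i$. With $\psi_i=2\sum_{j<i}\varphi_j$, set
$$H_i^-=S_i(\psi_i),\qquad H_i^+=S_i(\psi_i+\varphi_i)^{-1},\qquad M_i=(H_i^+)^{-1}H_i^-.$$
The product $B_0=M_n\cdots M_1$ then satisfies
$$\det B_0=1,\qquad B_0\begin{pmatrix}1\\0\end{pmatrix}=\mu\begin{pmatrix}\cos2\Phi\\\sin2\Phi\end{pmatrix},\qquad\mu=\prod_i\sigma_i^2.\tag{17}$$

*Step 2 (linear network).* Label two leaders $-1$ and $n+1$. Player $0$ has the single link $(0,1)$, carrying any positive definite matrix of condition number $\kappa_0$. Player $i\ge1$ has the links $(i,i-2)$ and $(i,i+1)$, carrying $H_i^-$ and $t_i^{-1}H_i^+$. Assumption 1 holds, and (8) becomes
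$$u_0=u_1,\qquad u_{i+1}-u_i=t_iM_i(u_i-u_{i-2}),\quad1\le i\le n.\tag{18}$$
Take $t_1=\varepsilon^{n-1}$ and $t_2=\dots=t_n=\varepsilon^{-1}$. Then multiply $t_n$ by a parameter $s>0$.

Write $\delta=u_1-u_{-1}$. For $i\geq2$, the difference $u_i-u_{i-2}$ is the sum of the two preceding increments, and $u_1-u_0=0$. Induction in (18) therefore gives
$$u_{i+1}-u_i=\varepsilon^{n-i}\big(M_i\cdots M_1+O(\varepsilon)\big)\delta,$$
with an extra factor $s$ when $i=n$. Hence
$$u_n-u_{-1}=A\delta,\qquad u_{n+1}-u_n=sB\delta.\tag{19}$$
The matrices $A$ and $B$ do not depend on $s$, and they tend to $I$ and $B_0$ as $\varepsilon\to0$.

To compute $\det L$, set $u_{-1}=u_{n+1}=0$. The equations of players $0,\dots,n-1$ form an invertible block triangular system for $u_0,u_2,\dots,u_n$ in terms of $u_1$, and this system does not involve $s$. After elimination, the left side of the equation of player $n$ is $t_n^{-1}H_n^+(A+sB)u_1$. Thus
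$$\det L=c\,s^{-2}\det(A+sB),\tag{20}$$
where $c\ne0$ does not depend on $s$.

*Step 3 (positions).* Conjugate the link matrices by small rotations so that their lines, in the sense of (16), are pairwise nonparallel. Equations (19) and (20) remain valid, with $(A,B)$ still as close to $(I,B_0)$ as we wish.

Place $x_0\ne x_1$ along the line of the link $(0,1)$. For $i=2,\dots,n$, draw a line through $x_{i-2}$ in the direction required by $(i,i-2)$. Draw a second line through $x_{i-1}$ in the direction required by $(i-1,i)$. Let $x_i$ be their intersection. The distinct points $x_{i-2}$ and $x_{i-1}$ are joined in a third direction, so $x_i$ differs from both.

Place the two leaders on their lines through $x_1$ and $x_n$, at nonzero distances. With suitable weights, the link Hessians are the prescribed matrices. Lemma 5 then gives a game with an NE whose Jacobian is arbitrarily close to $L$. The leaders added by that lemma are kept at rest.

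*Step 4 (part 1).* Choose the $\varphi_i$ so that $\Phi<\pi/2$ and $\sec\Phi>\Gamma$. Choose $s$ close to $1/\mu$ with $\det(A+sB)\ne0$. Take $u_{-1}=(0,-1)^{\mathrm T}$ and $\delta=(\tan\Phi,0)^{\mathrm T}$. Then $\|u_1\|=\sec\Phi$. By (17) and (19), $u_{n+1}$ is arbitrarily close to
$$(\tan\Phi,-1)^{\mathrm T}+\tan\Phi\,(\cos2\Phi,\sin2\Phi)^{\mathrm T}=(\sin2\Phi,-\cos2\Phi)^{\mathrm T},$$
which is a unit vector.

After a slight rescaling, we have a solution of (8) with $\|u_{-1}\|,\|u_{n+1}\|\le1$ and $\|u_1\|>\Gamma$. Move the two leaders with these velocities. Since $L$ is nonsingular, the inequality $\|u_1\|>\Gamma$ survives the small change of the Jacobian in Step 3. The implicit function theorem gives the branch.

*Step 5 (part 2).* Take $\varphi_i=\pi\theta_i/(2\Theta)$. Then $\Phi=\pi/2$ and $\mu>1$. By (17), the eigenvalues of $B_0$ are $-\mu$ and $-1/\mu$. So
$$\det(I+sB_0)=(1-s\mu)(1-s/\mu)$$
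is positive at $s=1/(2\mu)$ and negative at $s=1$. The same holds for $\det(A+sB)$ when $(A,B)$ is close to $(I,B_0)$. By (20), $\det L<0$ at one of these two values of $s$.

Step 3 yields an NE with negative Jacobian determinant. If it were the only NE, the degree of $F$ would be $-1$. This contradicts Lemma 3, applied in the plane.

*Step 6 (part 3).* Apply part 1 with $\alpha/v<\Gamma<\sec\Theta$. The NE is unique by Theorem 1, so it coincides with the branch. Move the leaders to $q_r+\zeta(t)u_r$. Here $\zeta$ is smooth and periodic, $|\dot\zeta|\le v$, and $\zeta(t)=vt$ near $t=0$.

On a short interval $[0,t_0]$, and again in every period, $x_1^*$ is displaced by more than $\Gamma vt_0$. The trajectory $x_1$ is displaced by at most $\alpha t_0$. At one of the two endpoints, the error is therefore at least $(\Gamma v-\alpha)t_0/2$. ■

Theorems 1 and 3 combine as follows.

*Corollary 1:* Consider games that satisfy Assumption 1.

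1) Fix exponents $p_1,\dots,p_n>1$ with total angle $\Theta$, and allow any number of additional quadratic players. All such games have a unique NE if and only if $\Theta\le\pi/2$. The supremum of the Lipschitz constants of $x^*$ in $\|\cdot\|_\infty$ is $\sec\Theta$ if $\Theta<\pi/2$, and it is infinite if $\Theta=\pi/2$.
2) Let all $N$ players have the same exponent, with angle $\theta$. The NE is always unique if $N\theta\le\pi/2$. Some game has several NEs if $(N-1)\theta>\pi/2$.

*Remark 4:* Part 3 of Theorem 3 also applies to centralized controllers that know the future motion of the leaders. For exponents at least $2$ and $\bar d=0$, the local controller (14) therefore has the optimal worst-case speed threshold $v\sec\Theta$.

## V. Examples

Table I evaluates Corollary 1. Its second and third columns of numbers concern $N$ players with a common exponent. The last three columns give the exact worst-case speed ratio for $n$ players of that exponent and any number of quadratic players.

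**Table I. Uniqueness and speed limits for the cost $z^p$**

| $p$ | $\theta$ | Always unique | Can be nonunique | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|---|---|---|
| $2.2$ | $5.22^\circ$ | $N\le17$ | $N\ge19$ | $1.004$ | $1.017$ | $1.038$ |
| $3$ or $3/2$ | $19.47^\circ$ | $N\le4$ | $N\ge6$ | $1.061$ | $9/7$ | $1.909$ |
| $4$ or $4/3$ | $30^\circ$ | $N\le3$ | $N\ge5$ | $1.155$ | $2$ | $\infty$ |
| $6$ or $6/5$ | $41.81^\circ$ | $N\le2$ | $N\ge4$ | $1.342$ | $9$ | nonunique |

In the hierarchical model of [2], every component is a single player. With $\varrho$ clusters and $h(z)=z^4$, Theorem 2 gives finite-time tracking whenever $\alpha>(2/\sqrt3)^{\varrho}v+\bar d$.

The next example shows that the direction $G_i$ in (14) cannot simply be replaced by gradient play.

*Proposition 2:* Let $p>1$, $p\ne2$, have angle $\theta<\pi/4$. There is a game satisfying Assumption 1, with two players of exponent $p$ and all other players quadratic, whose unique NE is unstable for $\dot x=-F(x,q)$ with stationary leaders. No positive rescaling of the players' costs makes its pseudogradient monotone.

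*Proof:* Take noncommuting positive definite $2\times2$ matrices $W$ and $W'$, both with the condition number $\kappa$ given by (4). Player 1 has two links with Hessians $NW$ and $NW'$. Player 2 has two links with Hessians $NW^{-1}$ and $NW'^{-1}$.

Each of these four links leads to the other player through its own path of $N$ quadratic players. The links of these quadratic players have Hessian $(N/T)I$ on the two unprimed paths and $(N/(T+1))I$ on the two primed paths. The quadratic players can be placed freely, so (16) and Lemma 5 realize this Jacobian $L$ up to an arbitrarily small error. It suffices to find an eigenvalue of $-L$ with positive real part.

Let $\operatorname{Re}\lambda>0$. The paths have transfer functions $(1+\lambda T/N)^{-N}$ and $(1+\lambda(T+1)/N)^{-N}$. Eliminate the quadratic players from $\lambda u=-Lu$. As $N\to\infty$, the characteristic function of the resulting loop converges locally uniformly to $\det(I-e^{-2\lambda T}M(\lambda))$, where
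$$M(\lambda)=\big(I+(e^{-\lambda}-1)Q_1\big)\big(I+(e^{-\lambda}-1)Q_2\big),$$
$$Q_1=(W+W')^{-1}W',\qquad Q_2=(W^{-1}+W'^{-1})^{-1}W'^{-1}=I-Q_1^{\mathrm T}.$$
Since $W$ and $W'$ do not commute, $Q_1$ is not symmetric. So $Q_1+Q_2$ has the eigenvalues $1\pm\mathrm i\gamma$ with $\gamma>0$.

We have $M(\lambda)=I-\lambda(Q_1+Q_2)+O(\lambda^2)$. Near $\lambda=0$, the matrix $M(\lambda)$ therefore has an eigenvalue $e^{-\lambda\chi(\lambda)}$, where $\chi$ is analytic and $\chi(0)=1+\mathrm i\gamma$. The limiting characteristic function vanishes if
$$\lambda=\frac{2\pi\mathrm i}{2T+\chi(\lambda)}.$$
For large $T$, the contraction principle gives a solution $\lambda=O(1/T)$. Its real part has the sign of $\operatorname{Im}\chi(\lambda)$, which is positive.

The limiting function is not identically zero, since it tends to $1$ as $\lambda\to+\infty$. By Hurwitz's theorem, a root with positive real part persists for large $N$. This proves instability, and Theorem 1 gives uniqueness.

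Finally, let $\tilde L$ be the Jacobian of the realized game. If $DF$ were monotone for a positive diagonal matrix $D$, then $D\tilde L+\tilde L^{\mathrm T}D\succeq0$. This would exclude an eigenvalue of $\tilde L$ with negative real part. ■

Letting $p\to2$ makes the total angle $2\theta$ arbitrarily small. For $p>2$, controller (14) nevertheless reaches the NE of these games in finite time.

## VI. Conclusion

For placement games on fixed directed graphs, the sum of the players' angles determines the worst case. Below a right angle, the NE is unique and its speed ratio is at most the secant of that sum. For $C^2$ costs, a local controller tracks the NE at any speed above this limit. Power costs with one additional quadratic player show that both constants are exact.

Several questions remain. For a common exponent, Corollary 1 leaves one value of $N$ undecided. The product (1) is not claimed to be the best constant for an individual graph. The controller requires messages against the link directions and does not cover exponents below $2$. Switching graphs and the linear cost $h(z)=z$ are outside the present analysis.
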